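# The Degree Threshold of Local Aggregative Games

Claude

*Autonomous unpublished manuscript*

In a local aggregative game, each player responds to an aggregate of the actions of its neighbors in a digraph. Large neighborhoods dilute the influence of any one neighbor, and so they bring approximate pure equilibria into existence. We determine how large they must be. For every fixed ϵ < 1/3, the minimum in-degree that guarantees a pure ϵ-Nash equilibrium among $n$ players is $(1+o(1))\log_2 n/C(\epsilon)$, where $C(\epsilon)$ is the capacity of the binary symmetric channel with bias ϵ. This holds whenever the number of actions is $n^{o(1)}$ and tends to infinity, however slowly. With two actions, the formula is correct to within a factor of two. Just below the threshold, it is NP-hard to tell a game with an exact pure equilibrium from a game with no approximate one. We also find the order of the worst-case regret under the binary averaging aggregator, which corrects a bound claimed by Garg and Jaakkola.

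## 1 Introduction

Games in which no player has much influence on another tend to have approximate pure equilibria. The general explanation is *self-purification* [1; 2]: a profile sampled from a mixed equilibrium leaves each player nearly satisfied with high probability, and a union bound takes care of all the players. This argument can be very wasteful. When everyone responds to the same aggregate, pure approximate equilibria exist far beyond the range in which sampling produces them [2; 3; 4].

Garg and Jaakkola [5] gave each player its own aggregate, taken over its neighbors in a digraph, and proposed to learn the digraph from observed pure ϵ-equilibria. Their program rests on one quantity, the in-degree $D_n$ that suffices for such equilibria to exist. For the averaging aggregator, they claimed that degree of order $\sqrt{\ln n}/\epsilon$ is enough. That claim is incorrect. Self-purification gives $O(\epsilon^{-2}\log n)$ [2; 6]. In the other direction, the unbalanced-lights game of [2] gives $\Omega(\epsilon^{-2})$, and anti-coordination on Thomassen's digraphs without even cycles [7] gives $\Omega(\log n)$. To our knowledge, it was not known whether the two terms add or multiply. Related work concerns rounding near a prescribed equilibrium [8], and the cost of finding a pure approximate equilibrium when one is guaranteed [9].

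In this work, we show that the terms multiply, and we locate the threshold exactly. It is the degree $k$ at which $k$ uses of a binary symmetric channel with bias ϵ carry $\log_2 n$ bits. Above the threshold, we obtain an equilibrium by sampling from a fixed point that balances the two tails of every payoff. Below it, we construct games in which every pure profile fails. Thus, on general digraphs, no existence argument can improve asymptotically on independent sampling and a union bound.

The lower bound is our main contribution. We define *separable codes*, which are objects of constant size, and show how to stack copies of one along a tree so that small deviations add up to a deviation that no player can ignore. We then prove that separable codes achieve capacity. The logic that connects the copies uses the gates and the purification stage of Deligkas, Fearnley, Hollender and Melissourgos [10], with each wire played by a population as in [2; 6; 11]. The upper bound uses an inequality of Talagrand [12]. The closest analogues of our results are in satisfiability, where tree constructions show that the local lemma is tight [13], and where the decision problem jumps from trivial to NP-complete [14].

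## 2 Setting

There are $n$ players, and player $i$ has a finite action set $A_i$ with $|A_i|\le m$. The players are the vertices of a loopless digraph. We write $N(i)$ for the set of in-neighbors of $i$, put $d_i\triangleq|N(i)|$, and say that $i$ *observes* $N(i)$. At a profile $a$, player $i$ receives $u_i(a_i,f(a_{N(i)}))$, where $f$ is the aggregator. We abbreviate this payoff to $u_i(a_i,a_{N(i)})$. A profile is a *pure strategy ϵ-Nash equilibrium* (ϵ-PSNE) if no player gains more than ϵ by changing its own action.

We call the game *normalized* if, for every $i$ and $a_i$, a change in the action of one neighbor changes $u_i$ by at most $1/d_i$. Our upper bound assumes nothing else. Our lower bounds use two specific aggregators.

In a *histogram game*, each action carries a symbol. The aggregator returns the empirical distribution of the neighbors' symbols, and payoffs are 1-Lipschitz in total variation. An *averaging game*, the example considered in [5], has actions $\pm1$ and payoffs that are 1-Lipschitz in the fraction of neighbors who play $+1$. Both kinds of games are normalized.

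Let $D(n,m,\epsilon)$ be the least $k$ such that every normalized game with $n$ players, at most $m$ actions per player, and all $d_i\ge k$ has an ϵ-PSNE. Requiring a connected digraph, as [5] does, leaves $D$ unchanged. Indeed, from a game with no ϵ-PSNE we can keep a component that has none, and then *pad* it with indifferent players who each observe $k$ of its members.

We write $\log$ for the binary logarithm, and define

$$C(\epsilon)\triangleq\frac{1+\epsilon}{2}\log(1+\epsilon)+\frac{1-\epsilon}{2}\log(1-\epsilon).$$

This is one minus the binary entropy of $(1+\epsilon)/2$, and $\epsilon^2/(2\ln2)\le C(\epsilon)\le\epsilon^2$. For independent uniform signs $\xi_1,\dots,\xi_b$ and fixed $\rho\in(0,1)$, Stirling's formula gives

$$q_b(\rho)\triangleq P(\xi_1+\dots+\xi_b\ge\rho b)=2^{-(C(\rho)+o(1))b}.\tag{1}$$

Section 3 presents the threshold, and Section 4 introduces the codes behind the lower bound. Section 5 treats averaging games and computational hardness. The main text contains statements and sketches. Complete proofs are in the Supplementary (Section 6).

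## 3 The threshold

We begin with a sufficient condition for existence.

**Theorem 1.** Let $\epsilon\in(0,1)$. A normalized game has an ϵ-PSNE if
$$2m\sum_{i=1}^n2^{-C(\epsilon)d_i}<1.$$
It also has one if all out-degrees are at most $\Gamma$ and, for some $0<\delta<C(\epsilon)/2$, all in-degrees are at least $\log(2m\Gamma/\delta)/(C(\epsilon)-2\delta)$.

*Proof.* (Sketch.) We replace the expected payoff of an action by the value at which its upper and lower exponential moments agree. Talagrand's inequality bounds the product of the two moments, and hence bounds both tails about this value. We sample from a mixed profile in which each player maximizes these values. □

Our main result shows that this condition cannot be relaxed.

**Theorem 2.** (a) Fix $\epsilon\in(0,1/3)$. For every $\eta>0$ there is a constant $m_0$ such that, for all large $n$ and all $m\ge m_0$,
$$(1-\eta)\frac{\log n}{C(\epsilon)}\;\le\;D(n,m,\epsilon)\;\le\;\frac{\log(2mn)}{C(\epsilon)}+1.$$
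In particular, if $m\to\infty$ and $m=n^{o(1)}$, then
$$D(n,m,\epsilon)=(1+o(1))\frac{\log n}{C(\epsilon)}.$$

(b) Fix $\epsilon\in(0,1/2)$. Then $D(n,2,\epsilon)\ge(\tfrac12-o(1))\log n/C(\epsilon)$.

Both lower bounds are attained by histogram games with $O(\log n)$ symbols. In (b), all payoffs are affine in the histogram.

Equivalently, with enough actions, in-degree $k$ guarantees an ϵ-PSNE for populations of up to $2^{(C(\epsilon)+o(1))k}$ players, and no further. Our examples have out-degree less than $n$. Hence, by the second part of Theorem 1, the same asymptotic threshold holds with the maximum out-degree in place of $n$.

For small ϵ the threshold is about $2\ln n/\epsilon^2$. This is the bound that classical self-purification gives with McDiarmid's inequality, so that argument has the optimal leading constant as $\epsilon\to0$.

## 4 Separable codes

It is easy to arrange that, in every profile, some player sees an unusually biased neighborhood. This does not rule out an equilibrium, because that player can simply best respond. Its response must be turned against the players who caused the bias. The obstacle is that nearly indifferent players may report anything. The following definition describes what can still be learned from such reports.

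A *code* with bias $\rho\in(0,1]$ consists of integers $b,w\ge1$ and $r,B\ge2$, together with *tests* $F_1,\dots,F_B:[r]^w\to\mathbb Z$. Each test is a sum of $b$ functions with values $\pm1$, each depending on a single coordinate, and these $b$ coordinates are distinct. The *rate* of the code is $(\log B)/b$.

For a *report* $y\in\{\pm1\}^B$ and a sign $s$, let
$$Z^s(y)\triangleq\{z\in[r]^w:\ y_\alpha=s\text{ for every }\alpha\text{ with }sF_\alpha(z)\ge\rho b\}.$$
These are the words compatible with $y$ if only the tests that are extreme in direction $s$ have to be reported correctly.

**Separable code:** A code is *separable* if for every report $y$ there are real numbers $\beta(y)$ and $\tau_{j,c}(y)$, for $j\in[w]$ and $c\in[r]$, such that $\sum_c\tau_{j,c}(y)=0$ for every $j$ and
$$s\beta(y)+\sum_{j=1}^w\tau_{j,z_j}(y)>0\qquad\text{for all }s\in\{\pm1\}\text{ and }z\in Z^s(y).\tag{2}$$

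In words, either $\beta$ reveals the sign $s$, or some letter of $z$ receives a penalty above the average for its position.

**Theorem 3.** Fix a separable code with bias $\rho$, and let $0<\epsilon<\min\{\rho,1/3\}$. For every $k$ divisible by $6b$ there is a histogram game with $O(kB^{k/b})$ players, $O(k)$ symbols, at most $2^r$ actions per player, and all in-degrees equal to $k$, that has no ϵ-PSNE. If $r=2$, then $\epsilon<\min\{\rho,1/2\}$ suffices, and the game has two actions per player and affine payoffs. The implied constants depend only on the code.

*Proof.* (Sketch.) At each internal node of a $B$-ary tree of depth $k/b$, a block of players chooses a word. The players at a leaf observe the sum of the tests on their path, and must report its sign if it reaches $\pm\rho k$. Each internal node forbids letters with a large penalty, and reports the sign of $\beta$. By (2), it detects a sum that is smaller by $\rho b$ than the sums its children detect. The root then has to report that the empty sum is both positive and negative. □

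**Lemma 4.** Let $\rho\in(0,1)$ and $\eta>0$.

(a) Some separable code has bias $\rho$ and rate at most $C(\rho)+\eta$.

(b) Some separable code with $r=2$ has bias $\rho$ and rate at most $2C(\rho)+\eta$.

*Proof.* (Sketch.) We use random tests. In (a), a bounded set of letters meets every word compatible with the minority sign of a report. We take the alphabet much larger than this set, which costs only a factor $\ln r$ in the number of tests. In (b), any two words compatible with opposite signs are positively correlated, and a separating hyperplane gives (2). □

## 5 Averaging games and hardness

The same circuitry settles the example of [5] up to a constant factor, even when ϵ tends to zero with $n$.

**Theorem 5.** There is an absolute constant $c>0$ such that, whenever $2\le k\le n^c$, some averaging game with $n$ players, affine payoffs and minimum in-degree at least $k$ has no ϵ-PSNE for
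$$\epsilon=c\min\{1,\sqrt{(\log n)/k}\}.$$
Conversely, every averaging game with $n$ players and minimum in-degree at least $k$ has an ϵ-PSNE for $\epsilon=\min\{1,\sqrt{2\ln(5n)/k}\}$.

Affine payoffs are convex, so Theorem 1 of [5] would give these games a pure equilibrium with error $10\sqrt{\ln(16n)}/k$. For $\log n\le k\le n^c$, this is too small by a factor of order $\sqrt k$. The proof in [5] applies Talagrand's inequality for convex functions with an $\ell_1$ Lipschitz constant, whereas that inequality requires the Euclidean one.

The threshold is also computational. Above it, the answer to the existence question is always yes. Just below it, the question is hard.

**Theorem 6.** Fix $\epsilon\in(0,1/3)$ and $\eta>0$. There is a constant $m$ for which the following problem is NP-hard. Given the payoff tables of a histogram game with at most $m$ actions per player and minimum in-degree at least $(1-\eta)\log n/C(\epsilon)$, distinguish the case in which it has an exact pure equilibrium from the case in which it has no ϵ-PSNE.

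*Proof.* (Sketch.) We attach to the game of Theorem 3 a switch that disconnects the leaves from the rest of the tree. The switch can be turned on if a given formula is satisfiable, and is forced off otherwise. □

## Conclusion

The degree that guarantees approximate pure equilibria in local aggregative games is governed by a channel capacity. It grows like $\epsilon^{-2}\log n$ even for two actions and affine payoffs. A model that treats observed profiles as approximate equilibria of a sparser digraph therefore needs assumptions beyond small individual influence to ensure that such profiles exist.

We have not determined the exact constant in three cases. The first is $\epsilon\ge1/3$. The second is a fixed small number of actions, since our $m_0$ is large and depends on ϵ and η. The third is that of payoffs convex in the histogram, since some players in Theorem 2(a) have concave payoffs. In the last two cases, Theorem 2(b) leaves a gap of a factor of two.

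## 6 Supplementary (The Degree Threshold of Local Aggregative Games)

This section contains the complete proofs.

### 6.1 Existence above the threshold

We need a functional form of Talagrand's inequality for the Hamming distance $d_H$ [12, Section 2.1]. We include its short proof.

**Lemma (Talagrand's inequality).** Let $\mu$ be a product measure on a product of $d$ finite sets, and let $t\ge0$. If $F(x)+G(x')\le2t\,d_H(x,x')$ for all $x,x'$, then $\mathbb E_\mu e^F\cdot\mathbb E_\mu e^G\le(\cosh t)^{2d}$.

*Proof.* Let $d=1$. After adding a constant to $F$ and subtracting it from $G$, we may assume $\max F=t$. Then $G\le\min\{t,-F\}$. The function $F'=\max\{F,-t\}$ takes values in $[-t,t]$, and satisfies $F\le F'$ and $G\le-F'$. By the inequality of arithmetic and geometric means,
$$\mathbb Ee^F\,\mathbb Ee^G\le\mathbb Ee^{F'}\,\mathbb Ee^{-F'}\le(\mathbb E\cosh F')^2\le\cosh^2t.$$

For $d>1$, put $\tilde F(x_d)=\ln\mathbb Ee^{F(\cdot,x_d)}$, averaging over the first $d-1$ coordinates, and define $\tilde G$ likewise. Induction gives
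$$\tilde F(x_d)+\tilde G(x'_d)-2(d-1)\ln\cosh t\le2t\cdot1\{x_d\ne x'_d\}.$$
The case $d=1$ now completes the proof. □

**Proof of Theorem 1.** Put $t=\frac12\ln\frac{1+\epsilon}{1-\epsilon}$, so that $t\epsilon-\ln\cosh t=C(\epsilon)\ln2$, and put $\lambda_i=2td_i$. For a mixed profile $\mu=(\mu_1,\dots,\mu_n)$ and an action $c\in A_i$, define
$$M^\pm_{i,c}(\mu)=\mathbb E_\mu e^{\pm\lambda_iu_i(c,a_{N(i)})},\qquad\theta_{i,c}(\mu)=\frac1{2\lambda_i}\ln\frac{M^+_{i,c}(\mu)}{M^-_{i,c}(\mu)}.$$
The game is normalized, so the lemma applies to $F=-G=\lambda_iu_i(c,\cdot)$. For either sign,
$$\mathbb E_\mu e^{\pm\lambda_i(u_i(c,\cdot)-\theta_{i,c})}=\sqrt{M^+_{i,c}M^-_{i,c}}\le(\cosh t)^{d_i}.$$
Markov's inequality gives
$$P_\mu\big(|u_i(c,a_{N(i)})-\theta_{i,c}(\mu)|>\epsilon/2\big)\le2e^{-t\epsilon d_i}(\cosh t)^{d_i}=2\cdot2^{-C(\epsilon)d_i}.\tag{3}$$

The functions $\theta_{i,c}$ are continuous. By Kakutani's theorem, there is a $\mu$ in which every $\mu_i$ is supported on the maximizers of $c\mapsto\theta_{i,c}(\mu)$. Sample $a$ from this $\mu$, and let $E_i$ be the union over $c\in A_i$ of the events in (3). If no $E_i$ occurs, then for all $i$ and $c$,
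$$u_i(c,a_{N(i)})\le\theta_{i,c}+\epsilon/2\le\theta_{i,a_i}+\epsilon/2\le u_i(a_i,a_{N(i)})+\epsilon.$$
Thus $a$ is an ϵ-PSNE. Since $P(E_i)\le2m2^{-C(\epsilon)d_i}$, a union bound proves the first assertion.

For the second, note that $E_i$ depends only on $a_{N(i)}$, so it is mutually independent of all but at most $d_i\Gamma$ of the other events. By the local lemma [15], all the events can be avoided if $P(E_i)\le x(1-x)^{d_i\Gamma}$ for some $x\in(0,1)$ and all $i$. Take $x=\delta/\Gamma\le1/2$. Then $(1-x)^{d_i\Gamma}\ge2^{-2\delta d_i}$, and the required inequality follows from the assumed bound on $d_i$. □

### 6.2 Wires, polls and choosers

Throughout this subsection, $k$ is even and $\epsilon<1/2$. Every player we construct observes exactly $k$ others. Each guarantee below uses only that the players constructed for it are within ϵ of a best response. It therefore holds in every ϵ-PSNE of any larger game, with or without cycles.

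A *threshold player* with *drive* $g=g(a_{N(i)})$ has actions $\pm1$ and payoff $a_ig/2$. Its payoff is normalized if each neighbor can change $g$ by at most $2/k$. If $|g|>\epsilon$, it must play the sign of $g$.

A *wire* $X$ is a set of $k$ threshold players with the same neighbors and the same drive. We write $\bar X$ for their average action. The wire *has value* $s$ if all its members play $s$. If they disagree, it has no value. We implement the gates of [10] as follows.

- **Constants** have drive $1$ or $-1$, and observe an arbitrary wire.
- **NOT** $X$ has drive $-\bar X$. If $X$ has value $s$, the output has value $-s$.
- $X$ **OR** $X'$ observes the first half of $X$ and the second half of $X'$. Its drive is their average action plus $1/2$. It has value $+1$ if either input does, and value $-1$ if both do.
- $X$ **AND** $X'$ is defined in the same way with $-1/2$. It has value $-1$ if either input does, and value $+1$ if both do.
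- **PURIFY** $X$ has two outputs, with drives $\bar X+1/2$ and $\bar X-1/2$. If $X$ has a value, both outputs have that value. At least one output always has a value: the first if $\bar X\ge0$, and the second if $\bar X\le0$.

Given wires $Y_1,\dots,Y_B$ and an integer $Q>B$, attach to each $Y_\alpha$ a binary tree of PURIFY gates with leaves $Y_\alpha^1,\dots,Y_\alpha^Q$. In each tree, the wires without a value form a possibly empty path from the root. Hence at most one leaf of each tree has no value.

Call $t\in[Q]$ *clean* if $Y_1^t,\dots,Y_B^t$ all have values, and let $y^t\in\{\pm1\}^B$ list these values. At least $Q-B$ indices are clean. For each of them, $y^t$ agrees with every $Y_\alpha$ that has a value. For a function $\phi$ on $\{\pm1\}^B$, write
$$\Sigma(\phi)\triangleq\sum_{t\text{ clean}}\phi(y^t).$$

**Lemma 7 (Polls).** Let $\phi:\{\pm1\}^B\to\{-R,\dots,R\}$, let $h$ be an integer, and put $E=RB+1$. From the wires $Y_\alpha^t$ we can build a wire, the *poll of $\phi$ at $h$*, that has value $+1$ if $\Sigma(\phi)\ge h+E$ and value $-1$ if $\Sigma(\phi)\le h-E$. The number of gates is polynomial in $B$, $Q$, $R$ and the sizes of Boolean circuits for the predicates $\phi\ge p$.

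*Proof.* For every $t\in[Q]$ and $p\in\{-R+1,\dots,R\}$, apply a circuit for $\phi\ge p$ to $Y_1^t,\dots,Y_B^t$. If $t$ is clean, all its $2R$ outputs have values, and exactly $\phi(y^t)+R$ of them have value $+1$.

Feed all $2RQ$ outputs to a monotone circuit that tests whether at least $h+RQ$ of its inputs $X_1,X_2,\dots$ are true. The recursion
$$\Theta_{i,p}=\Theta_{i-1,p}\vee(\Theta_{i-1,p-1}\wedge X_i)$$
for the predicate "at least $p$ of the first $i$" gives such a circuit of quadratic size. By induction over its gates, its output has value $+1$ if at least $h+RQ$ inputs have value $+1$. Likewise, its output has value $-1$ if fewer than $h+RQ$ inputs fail to have value $-1$.

Suppose $e\le B$ indices are not clean. At least $\Sigma(\phi)+R(Q-e)$ inputs have value $+1$, and at most $\Sigma(\phi)+R(Q+e)$ fail to have value $-1$. Both claims follow because $Re<E$. □

**Lemma 8 (Choosers).** Let $H_1,\dots,H_r$ be wires, let $6\mid k$, and let $\epsilon<1/3$. Using $(r+1)k$ auxiliary players with at most $2^r$ actions each, we can build a *chooser* with action set $[r]$ and the following property. If some $H_{c'}$ has value $-1$, then the chooser plays no $c$ for which $H_c$ has value $+1$. If $r=2$, then $\epsilon<1/2$ suffices and only threshold players are needed.

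*Proof.* We build groups $P_0,\dots,P_r$ of $k$ players each. An action in $P_t$ is a string $x\in\{\pm1\}^t$. The members of $P_0$ have only the empty string, and observe an arbitrary wire. For $t\ge1$, each member of $P_t$ observes a set $U$ of $2k/3$ members of $P_{t-1}$ and a set $U'$ of $k/3$ members of $H_t$. Its payoff from $x$ is
$$-\frac1k\max_{c<t}\big|\{j\in U:a_j(c)\ne x(c)\}\big|-\frac1k\big|\{j\in U':a_j\ne x(t)\}\big|,\tag{4}$$
where an empty maximum is zero. We give strings their own symbols, distinct from the two symbols used by wires. Then (4) is minus the largest of the histogram probabilities of several sets of symbols, so it is 1-Lipschitz in total variation.

We claim that if $c\le t$ and $H_c$ has value $s$, then every member of $P_t$ plays a string with $x(c)=s$. Suppose some member does not. If $c=t$, it gains $1/3$ by changing its last coordinate. If $c<t$, then by induction the first term of (4) equals $-2/3$. Replacing the first $t-1$ coordinates by the coordinatewise majorities in $U$ raises that term to at least $-1/3$. In both cases the player gains more than ϵ, which proves the claim.

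The chooser observes $P_r$. Its payoff from $c$ is minus the fraction of strings with $x(c)=+1$. By the claim, this payoff is $-1$ if $H_c$ has value $+1$, and $0$ if $H_c$ has value $-1$. This gives the stated property.

If $r=2$, name the letters $\pm1$. Let the chooser be a threshold player whose drive is the average action over half of $H_{-1}$ and half of NOT $H_{+1}$. If $H_c$ has value $+1$ and $H_{-c}$ has value $-1$, then the drive is $-c$, as required. □

### 6.3 From codes to games

**Proof of Theorem 3.** For each $y$, separability is a finite homogeneous system of linear equations and strict inequalities with integer coefficients. It therefore has an integer solution, for which the left side of (2) is at least $1$. Fix such solutions, and let the integer $R\ge1$ bound all $|\beta(y)|$ and $|\tau_{j,c}(y)|$. Put
$$E=RB+1,\qquad Q=(2w+2)E,\qquad L=k/b.$$

*The game.* Take the complete $B$-ary tree of depth $L$, and write $v\alpha$ for the $\alpha$-th child of a node $v$. Every node $v$ has a wire $W_v$. Every internal node also has $w$ choosers, whose actions form a word $z^v\in[r]^w$. Define
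$$V_{\rm root}=0,\qquad V_{v\alpha}=V_v+F_\alpha(z^v).$$
At a leaf $v$, the sum $V_v$ has $k$ terms, which depend on $k$ distinct choosers. The wire $W_v$ observes these choosers and has drive $V_v/k$.

At an internal node $v$, attach PURIFY trees with $Q$ leaves to $W_{v1},\dots,W_{vB}$. All polls at $v$ use these same trees. The wire $W_v$ is the poll of $\beta$ at $0$. The $j$-th chooser is built by Lemma 8 from wires $H_{j,1},\dots,H_{j,r}$, where $H_{j,c}$ is the poll of $\tau_{j,c}$ at $E$.

The tree has at most $2B^L$ nodes. The number of gates and choosers at a node depends only on the code, so there are $O(kB^L)$ players. Give action $c$ of the $j$-th chooser at any node of depth $\ell$ the symbol $(\ell,j,c)$. There are then $O(k)$ symbols in all. The choosers observed by a leaf have distinct pairs $(\ell,j)$. Hence leaf payoffs are affine in the histogram, with coefficients in $[-1/2,1/2]$. So we have a histogram game with the stated parameters.

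*There is no equilibrium.* Suppose we are given an ϵ-PSNE. We prove, from the leaves up, that for every node $v$ of depth $\ell$ and every sign $s$,
$$sV_v\ge\ell\rho b\quad\Longrightarrow\quad W_v\text{ has value }s.\tag{5}$$
At a leaf, the hypothesis gives $sV_v/k\ge\rho>\epsilon$, so (5) holds.

Now let $v$ be internal, assume $sV_v\ge\ell\rho b$, and write $z=z^v$. If $sF_\alpha(z)\ge\rho b$, then $sV_{v\alpha}\ge(\ell+1)\rho b$, so $W_{v\alpha}$ has value $s$ by induction. Consequently $z\in Z^s(y^t)$ for every clean $t$. Summing (2) over the clean indices gives
$$s\Sigma(\beta)+\sum_{j=1}^w\Sigma(\tau_{j,z_j})\ge Q-B.\tag{6}$$

Fix $j$. Since $\sum_c\Sigma(\tau_{j,c})=0$, some letter $c'$ has $\Sigma(\tau_{j,c'})\le0$. By Lemma 7, $H_{j,c'}$ has value $-1$. By Lemma 8, $H_{j,z_j}$ does not have value $+1$. Lemma 7 then implies $\Sigma(\tau_{j,z_j})<2E$. Substituting in (6), and using $B\le E$, we get
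$$s\Sigma(\beta)>Q-B-2wE\ge E.$$
By Lemma 7, $W_v$ has value $s$. This proves (5).

At the root, the hypothesis of (5) reads $0\ge0$ for both signs. The root wire would then have both values, a contradiction. □

### 6.4 Separable codes achieve capacity

**Proof of Lemma 4(a).** Take $b$ large, and put
$$w=b,\qquad q=q_b(\rho),\qquad T=\lceil4/q\rceil,\qquad r=3bT,\qquad B=\lceil8b(\ln r)/q\rceil.$$
Since $q\ge2^{-b}$, we have $\ln r=O(b)$. By (1), the rate tends to $C(\rho)$ as $b\to\infty$. Let
$$F_\alpha(z)=\sum_{j=1}^b\sigma_{\alpha,j}(z_j),$$
where all the $\sigma_{\alpha,j}(c)$ are independent uniform signs.

Call two words *disjoint* if they differ in every coordinate. An *obstruction* consists of a sign $s$, a set $J\subseteq[B]$ with $|J|\ge B/2$, and pairwise disjoint words $z^1,\dots,z^T$, such that $sF_\alpha(z^t)<\rho b$ for all $\alpha\in J$ and $t\in[T]$.

For fixed $s$, $J$ and words, these $|J|T$ inequalities involve disjoint sets of random signs, and each holds with probability $1-q$. Our choices give $qTB/4\ge B$ and $qTB/4\ge2bT\ln r$. Hence an obstruction exists with probability at most
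$$2\cdot2^Br^{bT}e^{-qTB/2}\le2(2/e)^Br^{-bT}<1.$$
Fix tests that have no obstruction.

Given a report $y$, choose $s$ so that $J=\{\alpha:y_\alpha\ne s\}$ has at least $B/2$ elements. Every $z\in Z^s(y)$ satisfies $sF_\alpha(z)<\rho b$ for all $\alpha\in J$. A maximal pairwise disjoint family in $Z^s(y)$ therefore has fewer than $T$ words. Let $K_j$ be the set of their $j$-th letters. By maximality, every $z\in Z^s(y)$ has $z_j\in K_j$ for some $j$. Define
$$\beta=-s/2,\qquad\tau_{j,c}=1\{c\in K_j\}-|K_j|/r.$$
Then $\sum_c\tau_{j,c}=0$, and $\sum_j|K_j|/r\le1/3$. For the sign $s$ and $z\in Z^s(y)$, the left side of (2) is at least $-1/2+1-1/3>0$. For the sign $-s$ and any word, it is at least $1/2-1/3>0$. □

**Proof of Lemma 4(b).** We use the letters $\pm1$. Fix $\rho'\in(\rho,1)$ with $2C(\rho')<2C(\rho)+\eta$. Put $\delta=(\rho'-\rho)/2$, $w=b^2$ and $q=q_b(\rho')$.

Draw independent uniform positions $j_1,\dots,j_b\in[w]$ and signs $\sigma_1,\dots,\sigma_b$, and let $\tilde F(z)=\sum_l\sigma_lz_{j_l}$. Obtain a test $F$ by replacing each repetition of a position with an unused position.

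Fix words $z,z'$ with $\langle z,z'\rangle\le0$. The pairs $(\sigma_lz_{j_l},-\sigma_lz'_{j_l})$ are independent. Each consists of two uniform signs with correlation $\kappa=-\langle z,z'\rangle/w\ge0$. Let $g$ be the indicator that $b$ signs have sum at least $\rho'b$. Its Fourier expansion gives
$$P\big(\tilde F(z)\ge\rho'b,\ \tilde F(z')\le-\rho'b\big)=\sum_{I\subseteq[b]}\kappa^{|I|}\hat g(I)^2\ge\hat g(\emptyset)^2=q^2.$$

Each position repeats an earlier one with conditional probability at most $1/b$. So the probability of at least $\delta b$ repetitions is at most $2^bb^{-\delta b}$, which is below $q^2/2$ for large $b$. When there are fewer repetitions, $|F-\tilde F|\le2\delta b$. Thus, with probability at least $q^2/2$,
$$F(z)\ge\rho b\quad\text{and}\quad F(z')\le-\rho b.\tag{7}$$
Take $B=\lceil4w/q^2\rceil$ independent tests. Since $4^we^{-2w}<1$, we can fix them so that every ordered pair with $\langle z,z'\rangle\le0$ satisfies (7) for some test. The rate tends to $2C(\rho')$.

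Let $y$ be a report. If $Z^s(y)$ is empty for some $s$, take $\beta=-s$ and $\tau=0$. Otherwise, consider $z\in Z^{+}(y)$ and $z'\in Z^{-}(y)$. No test satisfies (7) for this pair, because its entry in $y$ would have both signs. Hence $\langle z,z'\rangle>0$.

This inequality extends to the convex hulls, so $0\notin\operatorname{conv}Z^+(y)+\operatorname{conv}Z^-(y)$. By strict separation, there is a vector $p$ for which the numbers $m_\pm=\min_{z\in Z^\pm(y)}\langle p,z\rangle$ satisfy $m_++m_->0$. Then $\tau_{j,c}=p_jc$ and $\beta=(m_--m_+)/2$ satisfy (2). □

**Proof of Theorem 2.** The upper bound follows from Theorem 1.

For (a), let $\eta'>0$. By Lemma 4(a) and the continuity of $C$, some separable code has bias $\rho>\epsilon$ and rate at most $C(\epsilon)+\eta'$. Put $m_0=2^r$. For every multiple $k$ of $6b$, Theorem 3 gives a game with in-degree $k$, no ϵ-PSNE, and at most $Kk2^{(C(\epsilon)+\eta')k}$ players, where $K$ is a constant. Take the largest such $k$ for which this bound is at most $n$, and pad to $n$ players. For all $m\ge m_0$,
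$$D(n,m,\epsilon)>k=(1-o(1))\frac{\log n}{C(\epsilon)+\eta'}.$$
A small enough $\eta'$ gives (a).

For (b), we argue in the same way with Lemma 4(b) and the case $r=2$ of Theorem 3, and let $\eta'$ tend to zero. □

### 6.5 Averaging games

**Proof of Theorem 5.** Every normalized game has a 1-PSNE. Indeed, the payoffs of each action fill a range of length at most 1, and each player can take an action whose range has the highest midpoint. The other upper bound follows from Theorem 1 and $C(\epsilon)\ge\epsilon^2/(2\ln2)$.

For the lower bound, let $k\ge2$ be even and $0<\epsilon\le1/4$. We start with $2k$ *base* players, whose actions form $z\in\{\pm1\}^{2k}$. For a $k$-subset $S\subseteq[2k]$, let $\bar z_S$ be the average of $z$ on $S$.

*The neighborhoods.* Put $h=\lceil(1+4\epsilon)k/2\rceil\le k$ and $x=2h/k-1\le4\epsilon+2/k$. Every $z$ is constant on some $k$-subset. A uniformly random $S$ meets that subset in exactly $h$ points with probability
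$$p=\binom kh^2\Big/\binom{2k}k\ \ge\ \frac{2^{-2kC(x)}}{(k+1)^2}\ \ge\ \frac{2^{-64\epsilon^2k-8}}{(k+1)^2},$$
and in that event $|\bar z_S|\ge4\epsilon$. Since $4^ke^{-2k}<1$, there is a list of $\lceil2k/p\rceil$ sets such that every $z$ has $|\bar z_S|\ge4\epsilon$ for some $S$ in the list.

*The game.* For each $S$ in the list and each sign $s$, create a wire that observes $S$ and has drive $s\bar z_S-2\epsilon$. Let $B$ be the number of these wires, fix an order on them, and put $E=B+1$ and $Q=(2k+1)E$.

For $y\in\{\pm1\}^B$, let $\tau(y)=s1_S\in\{-1,0,1\}^{2k}$, where $(S,s)$ is the first index at which $y$ equals $+1$. Put $\tau(y)=0$ if there is no such index. Let $H_j$ be the poll of $\tau_j$ at $0$, with all polls using the same PURIFY trees. Base player $j$ is a threshold player with drive $-\bar H_j$.

Every drive is a constant plus $0$ or $\pm1$ times the average action of the neighbors. So this is an averaging game with affine payoffs. Each $\tau_j$ has circuits of size polynomial in $B$. By Lemma 7, the game has at most $(k2^{\epsilon^2k})^K$ players for an absolute constant $K$.

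*There is no equilibrium.* In an ϵ-PSNE, at least one wire $(S,s)$ has value $+1$, and every wire with $s\bar z_S\le0$ has value $-1$. Hence $\langle\tau(y^t),z\rangle$ is a positive integer for every clean $t$.

On the other hand, $z_j\Sigma(\tau_j)<E$ for every $j$. Otherwise $H_j$ would have value $z_j$, and player $j$ would have to play $-z_j$. Therefore
$$Q-B\le\sum_{j=1}^{2k}z_j\Sigma(\tau_j)<2kE,$$
which contradicts $Q-B=2kE+1$.

Finally, let $2\le k\le n^c$ and $\epsilon=c\min\{1,\sqrt{(\log n)/k}\}$. Round $k$ up to an even number, which at most doubles it. The game has at most $n^{(2c+2c^2)K}$ players. For a small enough absolute constant $c$ this is at most $n$, and we pad. □

### 6.6 Hardness below the threshold

**Proof of Theorem 6.** Fix a separable code with bias $\rho>\epsilon$ and rate at most $C(\epsilon)+\eta'$. Given a CNF formula $\varphi$ of size $M$, take the least multiple $k$ of $6b$ with $B^{k/b}\ge M$, and build the game of Theorem 3.

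For each variable of $\varphi$, add a wire with drive $0$. Attach to it a PURIFY tree with three leaves $X_1,X_2,X_3$, and build
$$\mathrm{maj}=(X_1\wedge X_2)\vee(X_1\wedge X_3)\vee(X_2\wedge X_3),$$
$$\mathrm{eq}=(X_1\wedge X_2\wedge X_3)\vee(\neg X_1\wedge\neg X_2\wedge\neg X_3).$$
Evaluate $\varphi$ on the wires $\mathrm{maj}$. Let the switch $X^*$ be the AND of the result and all the wires $\mathrm{eq}$. For every leaf $v$ of the $B$-ary tree, let its parent read the wire $W_v\vee X^*$ in place of $W_v$.

The game has $n=O(kB^{k/b})$ players, all of in-degree $k$. So $k\ge(1-\eta)\log n/C(\epsilon)$ when $\eta'$ is small and $M$ is large. Each payoff table has at most $m^{k+1}=M^{O(1)}$ entries, where $m=2^r$. Thus the reduction takes polynomial time.

Suppose $\varphi$ is satisfiable. Set the variable wires to a satisfying assignment, and let the gates leading to $X^*$ best respond in order. Then $X^*$ has value $+1$. Set every wire $W_v\vee X^*$ to $+1$, which is a best response whatever $W_v$ does. Let the players at the internal nodes best respond in the order of their construction, from the deepest nodes up to the root. Finally, let the leaf wires best respond. The result is an exact pure equilibrium.

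Suppose $\varphi$ is unsatisfiable, and consider an ϵ-PSNE. For each variable, at least two of $X_1,X_2,X_3$ have values. If two such values differ for some variable, its wire $\mathrm{eq}$ has value $-1$. Otherwise every wire $\mathrm{maj}$ has a value, and $\varphi$ evaluates to $-1$. In both cases $X^*$ has value $-1$.

Hence $W_v\vee X^*$ copies the value of $W_v$ whenever $W_v$ has one. The proof of (5) applies unchanged, and gives a contradiction at the root. □
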